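# LEARNING INVARIANT MEASURES WITH PHYSICS SUPERVISION: A SHARP THRESHOLD FOR THE EXCESS LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generative model can learn stationary statistics by fitting its own samples after they have been evolved for a random time in $[0,T]$. The existing guarantee for this method bounds the invariance residual by a loss conditioned on the sampled time. The network never sees that time. The bound therefore contains a term that no gradient step acts on and that vanishes only if the model is already invariant. We remove this term. Suppose that the prior is Gaussian, the model velocity is Lipschitz, and the dynamics expand distances at rate at most $\kappa$. Then the squared Wasserstein residual is bounded by a uniform multiple of the excess training loss **if and only if** $\kappa T<\gamma=2.0888\ldots$, the smallest real part of a nonzero root of $e^z=1+z$. At and above this threshold we prove logarithmic and Hölder bounds. All constants are independent of dimension. We also find the optimal stability modulus for arbitrary distributions, where the threshold is $\gamma/2$, and show that exponential durations eliminate the threshold.

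## 1 INTRODUCTION

Long-time statistics of a chaotic system are described by an invariant measure, and sampling it by simulation requires waiting out a transient. The Invariant Measure Generator (IMG) of Anonymous (2026) trains a sampler without that wait. It evolves model samples for a uniformly random short time, freezes them, and uses them as flow-matching targets.

Theorem 1 of that work bounds the invariance residual by a quantity with the same gradient as the training loss. This quantity splits as $\mathcal E+\mathcal V$, where $\mathcal E$ is the excess of the training loss over its infimum and $\mathcal V$ depends only on the frozen targets. The term $\mathcal V$ is itself a measure of non-invariance. Even for a network that minimizes its objective exactly, the theorem only bounds one such measure by another. Does the part of the loss that training reduces control invariance on its own?

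The difficulty is that the network fits a single mixture over all durations, in which errors at different durations can cancel. Undoing the mixture requires following the dynamics for long times, and this amplifies the fitting error. We show that the outcome is decided by comparing the expansion rate with the convergence rate of a renewal process.

Our contributions are the following. **(1)** We bound the residual by the excess loss alone, for every expansion rate and for deterministic or stochastic dynamics (Theorems 1 and 2). **(2)** We prove that the range in which the bound is linear is exact (Theorem 3). **(3)** We give two small changes to IMG, each of which yields a linear bound at every expansion rate (Theorem 4).

## 2 RELATED WORK

The closest result is Theorem 1 of Anonymous (2026), recalled in Eq. (4). Its first step is the Grönwall estimate for a fixed target (Albergo & Vanden-Eijnden, 2023; Benton et al., 2024), which we also use. Pauline et al. (2026) train samplers toward self-consistency under a given Markov kernel. Our question is different: we pass from approximate consistency under one averaged kernel to approximate invariance under a whole semigroup.

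For exact fixed points, this passage is a classical consequence of renewal theory (Feller, 1971, Ch. XI). Wasserstein perturbation bounds for Markov chains are quantitative but rely on ergodicity (Rudolf & Schweizer, 2018), which we do not assume. Gekhtman et al. (2026) relate almost stationarity to almost invariance for actions of higher-rank Lie groups. Their hypothesis is in total variation, a distance that the dynamics cannot amplify.

We borrow two further tools. The comparison between $W_2$ and a negative Sobolev norm is due to Loeper (2006) and Peyre (2018), and Dolbeault et al. (2009) treat log-concave references. Our planar example adapts the approximate eigenfunctions near a saddle used by Shvidkoy & Latushkin (2003).

## 3 BACKGROUND

### 3.1 Dynamics and invariant measures

Let $(\mathcal P_s)_{s\ge0}$ be a jointly measurable Markov semigroup acting on measures on $\mathbb R^d$. We assume throughout that, on laws with finite second moment, $s\mapsto\mathcal P_s\mu$ is $W_2$-continuous and

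$$W_2(\mathcal P_s\mu,\mathcal P_s\mu')\le Ke^{\kappa s}W_2(\mu,\mu'),\qquad K\ge1,\ \kappa\ge0.\tag{1}$$

This includes the setting of Anonymous (2026), where $\mathcal P_s=(\Phi^s)_\sharp$ and $\operatorname{Lip}\Phi^s\le e^{\kappa s}$. It also includes diffusions with Lipschitz drift and additive noise. Define

$$R_t(q)=W_2(q,\mathcal P_tq),\qquad Aq=\frac1T\int_0^T\mathcal P_sq\,ds,\qquad G_n=\sum_{i=0}^ne^{\kappa Ti}.$$

A law $q$ is invariant when its residual $R_t(q)$ vanishes for all $t$.

We also use $W_2$ for positive measures of equal mass. For random laws $\mu,\mu'$ and a bounded random weight $a\ge0$, convexity of the transport cost (Villani, 2009, Theorem 4.8) gives

$$W_2^2\big(\mathbb E[a\mu],\mathbb E[a\mu']\big)\le\mathbb E\big[a\,W_2^2(\mu,\mu')\big].\tag{2}$$

### 3.2 Flow matching with evolved targets

The prior $\pi$ has finite second moment. The velocity $v_\theta(\tau,\cdot)$ is $L$-Lipschitz for all $\theta$ and $\tau\in[0,1]$, and $v_\theta(\cdot,0)$ is bounded. Its time-one map $\Psi_\theta$ defines $q_\theta=(\Psi_\theta)_\sharp\pi$. Both $\Psi_\theta$ and its inverse are $e^L$-Lipschitz.

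Given frozen parameters $\bar\theta$, draw $s\sim\mathcal U(0,T)$, then $u_1\sim\mathcal P_sq_{\bar\theta}$, and independently $u_0\sim\pi$ and $\tau\sim\mathcal U(0,1)$. With $u_\tau=(1-\tau)u_0+\tau u_1$, the self-consistency loss is

$$\mathcal L_{\rm SC}(\theta;\bar\theta)=\mathbb E|v_\theta(\tau,u_\tau)-(u_1-u_0)|^2.\tag{3}$$

IMG evaluates this loss and its gradient only at $\theta=\bar\theta$. Writing $w^s_\tau(u)=\mathbb E[u_1-u_0\mid u_\tau=u,\tau,s]$, Anonymous (2026) proves

$$R_t(q_\theta)^2\le C_t\,\mathbb E|v_\theta(\tau,u_\tau)-w^s_\tau(u_\tau)|^2.\tag{4}$$

## 4 METHOD

### 4.1 The excess self-consistency loss

Over all velocity fields, Eq. (3) is minimized by $\bar w_\tau(u)=\mathbb E[u_1-u_0\mid u_\tau=u,\tau]$. Orthogonality of conditional expectations splits the loss in Eq. (4):

$$\mathbb E|v_\theta-w^s|^2=\underbrace{\mathbb E|v_\theta-\bar w|^2}_{\mathcal E(\theta;\bar\theta)}+\underbrace{\mathbb E|w^s-\bar w|^2}_{\mathcal V(\bar\theta)}.$$

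The *excess loss* $\mathcal E$ equals $\mathcal L_{\rm SC}$ minus its infimum over velocity fields. The remainder $\mathcal V$ cannot be absorbed into it.

**Proposition 1.** *Let $\pi=\mathcal N(0,I)$.*

*(a) $\mathcal V(\bar\theta)=0$ if and only if $q_{\bar\theta}$ is invariant.*

*(b) For a rigid rotation of $\mathbb R^3$, which has $\kappa=0$, the ratio $\mathcal V(\theta)/\mathcal E(\theta;\theta)$ is unbounded over $2$-Lipschitz velocity fields.*

Let $z=\gamma+i\omega\approx2.0888+7.4615i$ be the nonzero root of $e^z=1+z$ with smallest real part and $\omega>0$. Set

$$\mathcal B(\theta;\bar\theta)=\mathcal E(\theta;\bar\theta)+W_2^2(Aq_\theta,Aq_{\bar\theta}).$$

The second term measures how outdated the target is. It is zero at $\theta=\bar\theta$, so $\mathcal B=\mathcal E$ at every update of IMG.

**Theorem 1 (The excess loss controls invariance).** *Let $\pi=\mathcal N(0,I_d)$. There is a constant $C$, depending only on $K$, $\kappa T$ and $L$, such that for all $\theta,\bar\theta$ and $t>0$,*

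$$W_2^2(q_\theta,\mathcal P_tq_\theta)\le C\,G_{\lfloor t/T\rfloor}^2\times\begin{cases}\mathcal B,&\kappa T<\gamma,\\ \mathcal B\log^2(e+1/\mathcal B),&\kappa T=\gamma,\\ \mathcal B+\mathcal B^{\gamma/(\kappa T)},&\kappa T>\gamma.\end{cases}\tag{5}$$

*The right side is read as zero when $\mathcal B=0$. If $\mathcal L_{\rm SC}$ is differentiable in $\theta$ and $W_2(q_\theta,q_{\bar\theta})=O(|\theta-\bar\theta|)$, then $\nabla_\theta\mathcal B=\nabla_\theta\mathcal L_{\rm SC}$ at $\theta=\bar\theta$.*

The proof is in Appendix A. In all three regimes, $\mathcal E(\theta_n;\theta_n)\to0$ along training forces $R_t(q_{\theta_n})\to0$ for every $t$.

**Comparison with Eq. (4).** Eq. (4), together with Eqs. (2) and (7), gives $\mathcal B\le C(\mathcal E+\mathcal V)$. Below the threshold, Theorem 1 is therefore never weaker than Eq. (4) by more than a constant. By Proposition 1(b), it can be stronger by an arbitrarily large factor.

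### 4.2 Arbitrary distributions and refreshed targets

Other priors, and mixtures of models, need a statement with no regularity assumption on $q$. For $0<\varepsilon\le M$, define

$$\Omega(\varepsilon,M)=\begin{cases}\varepsilon,&\kappa T<\gamma/2,\\ \varepsilon\sqrt{\log(e+M/\varepsilon)},&\kappa T=\gamma/2,\\ M(\varepsilon/M)^{\gamma/(2\kappa T)},&\kappa T>\gamma/2.\end{cases}$$

**Theorem 2 (Arbitrary distributions).** *Let $q$ have total variance at most $M^2$, and let $W_2(q,Aq)\le\varepsilon\le M$. Then $R_t(q)\le C\,G_{\lfloor t/T\rfloor}\,\Omega(\varepsilon,M)$, where $C$ depends only on $K$ and $\kappa T$.*

For every prior, $W_2^2(q_\theta,Aq_\theta)\le2e^{2L}\mathcal B$ by Eq. (7). Theorem 2 thus removes $\mathcal V$ for every prior allowed in Eq. (4).

It also applies when each model is fitted to the targets of its predecessor. Suppose $q_{\theta_0},\dots,q_{\theta_N}$ have second moments at most $M^2$, and let $\hat q=N^{-1}\sum_{n<N}q_{\theta_n}$. Then

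$$W_2(\hat q,A\hat q)\le\frac{2M}{\sqrt N}+e^L\Big(\frac1N\sum_{n<N}\mathcal E(\theta_{n+1};\theta_n)\Big)^{1/2}.\tag{6}$$

To see this, pass through $N^{-1}\sum_{n<N}q_{\theta_{n+1}}$. This mixture differs from $\hat q$ in one component of mass $1/N$, and Eqs. (2) and (7) bound its distance to $A\hat q$. We obtain a residual bound with moving targets that does not require the parameters to converge.

## 5 RESULTS

### 5.1 Both thresholds are exact

**Theorem 3 (Sharpness).** *Fix $t,T>0$ and $\kappa\ge0$.*

*(a) Let $\kappa T\ge\gamma$ and $\pi=\mathcal N(0,I_2)$. For every $C$ there are a smooth, compactly supported, $\kappa$-Lipschitz physical vector field on $\mathbb R^2$ and a $2$-Lipschitz model velocity with*
$$R_t(q_\theta)^2>C\,\mathcal E(\theta;\theta).$$
*If $\kappa T>\gamma$, one physical field works for all $C$.*

*(b) There is $c>0$ with the following property. Whenever $0<\varepsilon\le cM$, some finite-dimensional linear flow with $K=1$ and some $q$ satisfy the hypotheses of Theorem 2 and $R_t(q)\ge c\,\Omega(\varepsilon,M)$.*

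Thus the linear bound of Theorem 1 holds exactly when $\kappa T<\gamma$, and Theorem 2 has the optimal modulus in all three regimes. The regularity of a Gaussian flow model doubles the admissible duration. Appendix C contains the constructions.

### 5.2 Removing the threshold

**Theorem 4 (Linear bounds at every expansion rate).** *Let $q$ have finite second moment.*

*(a) Let $A$ instead average over exponential durations of mean $T/2$, and assume that $Aq$ has finite second moment. Then*
$$R_t(q)\le Ke^{\kappa t}(5+3t/T)\,W_2(q,Aq).$$

*(b) Keep uniform durations. Let $\tilde q=\mathbb E\,\mathcal P_Dq$, where $D$ is the minimum of two independent $\mathcal U(0,T)$ variables. Then*
$$R_t(\tilde q)\le4K^2e^{2\kappa T}G_{\lfloor t/T\rfloor}\,W_2(q,Aq).$$

*In both cases $W_2^2(q_\theta,Aq_\theta)\le e^{2L}\mathcal E(\theta;\theta)$ for every prior, with $\mathcal E$ defined by the corresponding duration law.*

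Option (a) leaves the expected simulated time per target unchanged. Option (b) needs no retraining and adds one evolution of mean length $T/3$ to each sample.

## 6 CONCLUSION

The excess self-consistency loss controls invariance by itself. With uniform durations and a Gaussian prior, this control is linear exactly when $\kappa T<2.0888\ldots$. The threshold comes from the uniform duration law and disappears for the exponential law.

## 7 LIMITATIONS AND FUTURE WORK

We prove that the threshold in Theorem 1 is exact, but not that its logarithm and Hölder exponent are optimal. The optimality of Theorem 2 is in terms of $W_2(q,Aq)$ and allows the dimension to grow. Like Eq. (4), our results assume global Lipschitz bounds, have constants exponential in $L$, and concern a population loss with an unknown additive offset. They do not show that an optimizer makes $\mathcal E$ small, or identify which invariant measure is learned. We report no experiments.

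## A PROOF OF THEOREM 1

In all appendices we rescale time so that $T=1$. The symbol $\lesssim$ hides constants depending only on $K$ and $\kappa$, and in Part 5 also on $L$.

Part 1 bounds $W_2(q_\theta,Aq_\theta)$ by the loss. Parts 2–4 hold for any law $q$ with finite second moment and $W_2(q,Aq)\le\varepsilon$. They write $\mathcal P_tq-q$, up to a small error, as a series whose $n$th term moves mass of order $e^{-\gamma n}$ over a distance of order $\varepsilon G_n$. Part 5 sums this series.

**Part 1: The excess loss controls the distance to the mixture.** The laws of $u_\tau$ run from $\pi$ to $Aq_{\bar\theta}$ and solve the continuity equation with the square-integrable velocity $\bar w$. By the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), they are the marginals of a random integral curve $X_\tau$ of $\bar w$. Grönwall's inequality gives

$$|\Psi_\theta(X_0)-X_1|\le e^L\int_0^1|v_\theta(\tau,X_\tau)-\bar w_\tau(X_\tau)|\,d\tau.$$

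Squaring, and then using the triangle inequality, yields for every prior and duration law

$$W_2^2(q_\theta,Aq_{\bar\theta})\le e^{2L}\mathcal E,\qquad W_2^2(q_\theta,Aq_\theta)\le2e^{2L}\mathcal B.\tag{7}$$

**Part 2: A uniform renewal process forgets its start at rate $\gamma$.** We first locate the nonzero roots $x+iy$ of $e^\zeta=1+\zeta$. In this paragraph $\pi$ is the number. No such root is real. Each satisfies $\int_0^1e^{\zeta s}ds=1$, which forces $x>0$. For $y>0$ the equation is equivalent to

$$e^x=y/\sin y,\qquad y\cot y-1-\log(y/\sin y)=0.$$

The last function is negative on $(0,\pi)$ and decreases strictly from $+\infty$ to $-\infty$ on $(2\pi,3\pi)$. Its zero there is $\omega$. Moreover, $y^2=e^{2x}-(1+x)^2$ increases with $x>0$. Hence every vertical strip contains finitely many roots, and all nonzero roots other than $z,\bar z$ have real part greater than some $\gamma'>\gamma$.

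Let $s_1,s_2,\dots$ be independent durations with filtration $(\mathcal F_k)$ and partial sums $S_k$, where $S_0=0$. Let $m$ be the sum of the densities of $S_1,S_2,\dots$. Then $m(r)=e^r$ on $[0,1)$ and $m(r)=\int_{r-1}^rm$ for $r\ge1$. In particular, $1\le m\le e$.

Put $\hat\nu(\zeta)=(1-e^{-\zeta})/\zeta$. The continuous function $m-\mathbf 1_{[0,1)}$ has Laplace transform $\hat\nu^2/(1-\hat\nu)$, which is $O(|\operatorname{Im}\zeta|^{-2})$ on vertical strips. Its poles are $0$, with residue $2$, and the negatives of the roots above, each with residue $1$. Moving the inversion contour to $\operatorname{Re}\zeta=-\gamma'$ gives

$$m(r)=2+2\operatorname{Re}e^{-zr}+O(e^{-\gamma'r}).\tag{8}$$

For $x\ge0$, let $k_x=\min\{k:S_k>x\}$ and $B_x=S_{k_x}$. For $n\ge t+1$, let $H_n^t$ be the law of the first point of $(t+S_k)_{k\ge0}$ beyond $n$, which is the law of $t+B_{n-t}$. Conditioning on the preceding point shows that its density is

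$$h_n^t(r)=\int_{r-1}^nm(a-t)\,da,\qquad n<r<n+1.\tag{9}$$

Fix $t\in[0,1]$. For integers $n\ge2$, set $\phi_n=(h_n^t/h_n^0)(B_n)$. By Eqs. (8) and (9) and the bounds on $m$, there is an absolute constant $c_0$ such that

$$0\le\phi_n\le e,\qquad\mathbb E\phi_n=1,\qquad|\phi_n-1|\le a_n/2,\qquad a_n:=c_0e^{-\gamma n}.\tag{10}$$

By the strong Markov property, the transition kernel from $B_n$ to $B_{n+1}$ also carries $H_n^t$ to $H_{n+1}^t$. Weighting by either $\phi_n$ or $\phi_{n+1}$ therefore gives $B_{n+1}$ the same law:

$$\mathbb E[\phi_n-\phi_{n+1}\mid B_{n+1}]=0.\tag{11}$$

**Part 3: A martingale of measures follows the dynamics.** Disintegrate an optimal coupling of $Aq$ and $q$ into a Markov kernel $Q$. With $c(x)=\int|x-y|^2Q(x,dy)$, we have

$$QAq=q,\qquad\int c\,d(Aq)\le\varepsilon^2,\qquad W_2^2(Q\eta,\eta)\le\int c\,d\eta\quad\text{for every law }\eta.$$

Define random probability measures by $Z_0=q$ and

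$$Z_k=Q\mathcal P_{s_1}Q\mathcal P_{s_2}\cdots Q\mathcal P_{s_k}q.$$

The newest duration acts first. Since $QAq=q$, the sequence $Z_k(E)$ is a bounded martingale for each Borel set $E$. Write $Z^x=Z_{k_x}$. Optional stopping gives

$$\mathbb EZ^x=q,\qquad\mathbb E[Z^{x'}\mid\mathcal F_{k_x}]=Z^x\quad(x'\ge x).\tag{12}$$

Fix $x$. On the $\mathcal F_k$-measurable event $\{k<k_x\}=\{S_k\le x\}$, put

$$\eta_k=\mathcal P_{s_{k+1}}\big(Q\mathcal P_{s_{k+2}}\cdots Q\mathcal P_{s_{k_x}}q\big),\qquad\xi_k=\Big(\int c\,d\eta_k\Big)^{1/2}.$$

The bracket in $\eta_k$ equals $q$ when $k_x=k+1$. Given $\mathcal F_{k+1}$, it is a stopped copy of the same martingale, so its conditional mean is $q$. Thus $\mathbb E[\eta_k\mid\mathcal F_k]=Aq$ on $\{S_k\le x\}$. In particular, $\eta_k$ and $Q\eta_k$ have finite second moments almost surely.

We have $Z^x=Q\eta_0$. For $k<k_x-1$ we have $\mathcal P_{S_k}\eta_k=\mathcal P_{S_{k+1}}Q\eta_{k+1}$, and for $k=k_x-1$ we have $\mathcal P_{S_k}\eta_k=\mathcal P_{B_x}q$. Removing the kernels $Q$ one at a time and applying Eq. (1) gives

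$$W_2(Z^x,\mathcal P_{B_x}q)\le K\sum_{k:\,S_k\le x}e^{\kappa S_k}\xi_k,\qquad\mathbb E[\xi_k^2\mid\mathcal F_k]\le\varepsilon^2\ \text{ on }\{S_k\le x\}.\tag{13}$$

Eqs. (12) and (13) hold for any law of positive durations for which $Aq$ has finite second moment.

For uniform durations, fix integers $i,l\ge0$. Consider the events that $S_k\le x$ and $S_k$ is the $(l+1)$st point in $[i,i+1)$. They are disjoint as $k$ varies, and the $k$th is $\mathcal F_k$-measurable. Their total probability is at most $\mathbb P(S_l<1)=1/l!$. The corresponding part of the sum in Eq. (13) therefore has $L^2$ norm at most $e^{\kappa(i+1)}\varepsilon/\sqrt{l!}$. Since $\sum_l(l!)^{-1/2}<4$, Minkowski's inequality gives

$$\big(\mathbb E\,W_2^2(Z^x,\mathcal P_{B_x}q)\big)^{1/2}\le4Ke^\kappa G_{\lfloor x\rfloor}\,\varepsilon.\tag{14}$$

By Eqs. (2) and (12), the same bound holds for $W_2(q,\mathbb E\,\mathcal P_{B_x}q)$.

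**Part 4: Decomposing the residual.** For $n\ge2$, define

$$\mu_n=\mathbb E[\phi_nZ^n],\qquad\alpha_n^\pm=\mathbb E\big[(\phi_n-\phi_{n+1})^\pm Z^{n+1}\big],$$

where $(\cdot)^\pm$ denote positive and negative parts. Each $\mu_n$ is a probability measure. Eqs. (10) and (12) give

$$\mu_n-\mu_{n+1}=\alpha_n^+-\alpha_n^-,\qquad0\le\alpha_n^\pm\le a_nq,\qquad|\mu_n-q|\le a_nq.\tag{15}$$

By Eq. (11), the two measures $\mathbb E[(\phi_n-\phi_{n+1})^\pm\mathcal P_{B_{n+1}}q]$ coincide. Comparing each of $\alpha_n^\pm$ with this common measure through Eqs. (2) and (14) yields

$$W_2(\alpha_n^+,\alpha_n^-)\lesssim\sqrt{a_n}\,G_n\,\varepsilon.\tag{16}$$

Finally, $\mathbb E[\phi_2\mathcal P_{B_2}q]=\mathcal P_t\,\mathbb E\,\mathcal P_{B_{2-t}}q$ by the definition of $\phi_2$. Eqs. (1), (2) and (14) place this measure within a constant multiple of $\varepsilon$ of both $\mu_2$ and $\mathcal P_tq$. Hence

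$$W_2(\mu_2,\mathcal P_tq)\lesssim\varepsilon.\tag{17}$$

**Part 5: Summation for a Gaussian prior.** Let $\pi=\mathcal N(0,I)$, identified with its density. If positive measures $\alpha^\pm\le a\pi$ have equal mass, then every $f\in C^1$ with $\nabla f\in L^2(\pi)$ satisfies

$$\Big|\int f\,d(\alpha^+-\alpha^-)\Big|\le\sqrt a\,\|\nabla f\|_{L^2(\pi)}\,W_2(\alpha^+,\alpha^-).\tag{18}$$

We recall the argument, following Loeper (2006). Let $\mathsf T$ be the optimal map from $\alpha^-$ to $\alpha^+$, put $\mathsf T_r=(1-r)I+r\mathsf T$, and let $\rho_r$ be the density of $(\mathsf T_r)_\sharp\alpha^-$. Almost everywhere, $\rho_r(\mathsf T_rx)\det D\mathsf T_r(x)=\rho_0(x)$ (McCann, 1997). Since $\det D\mathsf T_r\ge(\det D\mathsf T)^r$ and $\pi$ is log-concave,

$$\rho_r(\mathsf T_rx)\le\rho_0(x)^{1-r}\rho_1(\mathsf Tx)^r\le a\,\pi(\mathsf T_rx).$$

Integrating $\nabla f(\mathsf T_rx)\cdot(\mathsf Tx-x)$ against $dr\,\alpha^-(dx)$ and applying Cauchy–Schwarz proves Eq. (18).

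Now take $q=q_\theta$ and $\varepsilon^2=2e^{2L}\mathcal B$. For a signed measure $\chi$ of mass zero that is dominated by a multiple of $q$, set

$$\|\chi\|_*=\sup\Big\{\int f\circ\Psi_\theta^{-1}\,d\chi:\ f\in C^1,\ \|\nabla f\|_{L^2(\pi)}\le1\Big\}.$$

This is the $\dot H^{-1}(\pi)$ norm of $(\Psi_\theta^{-1})_\sharp\chi$. We use three estimates.

- Peyre (2018, Theorem 1) proves $W_2(\pi,\mu)\le2\|\mu-\pi\|_{\dot H^{-1}(\pi)}$ for every law $\mu$. Hence $W_2(q,\mu_2)\le2e^L\|\mu_2-q\|_*$.
- Eqs. (15), (16) and (18) give $\|\mu_n-\mu_{n+1}\|_*\le e^L\sqrt{a_n}\,W_2(\alpha_n^+,\alpha_n^-)\lesssim a_nG_n\varepsilon$.
- Eq. (15) and the Gaussian Poincaré inequality $\operatorname{Var}_\pi f\le\|\nabla f\|_{L^2(\pi)}^2$ give $\|\mu_N-q\|_*\le a_N$.

Telescoping from $\mu_2$ to $\mu_N$ and using Eq. (17), we obtain for every $N\ge2$

$$\boxed{\ \sup_{t\le1}R_t(q)\lesssim\varepsilon\sum_{n=0}^Ne^{-\gamma n}G_n+e^{-\gamma N}.\ }\tag{19}$$

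If $\kappa<\gamma$ or $\varepsilon=0$, let $N\to\infty$ and use $G_n\le(n+1)e^{\kappa n}$. Otherwise $G_n\le2e^{\kappa n}$, and we take $N=2+\lceil\kappa^{-1}\log(1+1/\varepsilon)\rceil$. The right side of Eq. (19) is then $\lesssim\varepsilon\log(e+1/\varepsilon)$ for $\kappa=\gamma$, and $\lesssim\varepsilon+\varepsilon^{\gamma/\kappa}$ for $\kappa>\gamma$.

For general $t$, split $[0,t]$ at the integers. Eq. (1) gives

$$R_t(q)\le KG_{\lfloor t\rfloor}\sup_{r\le1}R_r(q).\tag{20}$$

This proves Eq. (5). For the gradient identity, $\mathcal L_{\rm SC}-\mathcal E$ does not depend on $\theta$, while Eqs. (1) and (2) give $W_2^2(Aq_\theta,Aq_{\bar\theta})=O(|\theta-\bar\theta|^2)$. ∎

## B PROOFS OF THEOREMS 2 AND 4

**Proof of Theorem 2.** Fix $t\le1$ and $N\ge2$. Keep $\alpha_n^\pm$ for $n<N$, and redefine $\alpha_N^\pm=(\mu_N-q)^\pm\le a_Nq$. Then

$$\mu_2-q=\sum_{n=2}^N(\alpha_n^+-\alpha_n^-).$$

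Transporting through the mean of $q$ gives $W_2^2(\alpha_N^+,\alpha_N^-)\le4a_NM^2$.

Let $\lambda=(1+\sum_{n\ge2}a_n)^{-1}$ and $\mu=(1-\lambda)q+\lambda\mu_2$. Since $\lambda\sum_n\alpha_n^-\le q$, we can transport $q$ to $\mu$ by moving each $\lambda\alpha_n^-$ to $\lambda\alpha_n^+$ and leaving the rest in place. Thus

$$W_2^2(q,\mu)\le\lambda\sum_{n=2}^NW_2^2(\alpha_n^+,\alpha_n^-).$$

Eq. (2) gives $W_2(\mu,\mu_2)\le\sqrt{1-\lambda}\,W_2(q,\mu_2)$, so $W_2(q,\mu_2)\le W_2(q,\mu)/(1-\sqrt{1-\lambda})$. With Eqs. (16) and (17), this yields

$$\sup_{t\le1}R_t(q)^2\lesssim\varepsilon^2\sum_{n=0}^Ne^{-\gamma n}G_n^2+M^2e^{-\gamma N}.$$

Let $N\to\infty$ if $2\kappa<\gamma$. Otherwise take $N=2+\lceil\kappa^{-1}\log(M/\varepsilon)\rceil$. In each case the right side is $\lesssim\Omega(\varepsilon,M)^2$, and Eq. (20) completes the proof. ∎

**Proof of Theorem 4.** Put $\varepsilon=W_2(q,Aq)$.

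(a) By lack of memory, $\mathbb E\,\mathcal P_{B_t}q=\mathcal P_tAq$. Eqs. (2), (12) and (13) and Minkowski's inequality give

$$W_2(q,\mathcal P_tAq)\le Ke^{\kappa t}\varepsilon\sum_{k\ge0}\mathbb P(S_k\le t)^{1/2}.$$

The number of renewals in $(0,t]$ is Poisson with mean $2t$, so $\mathbb P(S_k\le t)\le\min(1,2^{-k}e^{2t})$. Comparison with an integral bounds the sum by $1+(2t+2)/\log2\le4+3t$. It remains to add $W_2(\mathcal P_tAq,\mathcal P_tq)\le Ke^{\kappa t}\varepsilon$.

(b) Take $D$ independent of the durations. Its density $2(1-r)$ is the stationary delay density for uniform renewals. Hence the first point of $(D+S_k)_{k\ge0}$ beyond $t$ has the law of $t+D$ (Feller, 1971, Ch. XI). This point is $D$ if $D>t$, and $D+B_{t-D}$ otherwise. For $D=r\le t$, Eq. (1) and the bound following Eq. (14) give

$$W_2\big(\mathcal P_rq,\ \mathcal P_r\,\mathbb E\,\mathcal P_{B_{t-r}}q\big)\le4K^2e^{2\kappa}G_{\lfloor t\rfloor}\varepsilon.$$

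Averaging over $D$ with Eq. (2) proves (b). The final assertion of the theorem is Eq. (7). ∎

## C PROOFS OF PROPOSITION 1 AND THEOREM 3

### C.1 Small perturbations of the Gaussian

Let $\pi=\mathcal N(0,I)$. Define $\sigma,\vartheta$ as functions of $\tau$ by $(\tau,1-\tau)=\sigma(\sin\vartheta,\cos\vartheta)$. Then $\frac12\le\sigma^2\le1$, $|\dot\sigma/\sigma|\le1$ and $1\le\dot\vartheta\le2$. For $g\in C_c^\infty$ and $\zeta\sim\pi$, set

$$I_\tau[g](y)=\mathbb E\,g(y\sin\vartheta+\zeta\cos\vartheta),\qquad J_\tau[g](y)=\dot\vartheta\,\mathbb E\big[\zeta\,g(y\sin\vartheta+\zeta\cos\vartheta)\big].$$

These functions and their $y$-derivatives are bounded uniformly in $\tau$.

**Lemma 1.** *Let $\Phi$ be a smooth flow preserving $\pi$. Let $f\in C_c^\infty$ satisfy $\int f\,d\pi=0$, and put $f_s=f\circ\Phi^{-s}$ and $g=\int_0^1f_s\,ds$. Suppose that $(f-g)\pi=-\operatorname{div}(j\pi)$ for a smooth compactly supported vector field $j$. For small $\delta>0$, some $2$-Lipschitz velocity generates $q_\theta=(1+\delta f)\pi$ and satisfies*

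$$\mathcal E(\theta;\theta)\le\delta^2\|j\|_{L^2(\pi)}^2+O(\delta^3),\qquad\mathcal V(\theta)=\delta^2\int_0^1\!\!\int_0^1\sigma^2\|J_\tau[f_s-g]\|_{L^2(\pi)}^2\,d\tau\,ds+O(\delta^3).$$

*Proof.* The mixture target is $(1+\delta g)\pi$. Let $Y=u_\tau/\sigma$ and $Y'=u_1\cos\vartheta-u_0\sin\vartheta$, so that $\dot Y=\dot\vartheta Y'$. By rotation invariance, $(Y,Y')$ has density $1+\delta g(y\sin\vartheta+y'\cos\vartheta)$ relative to $\pi\otimes\pi$. Thus $Y$ has relative density $1+\delta I_\tau[g]$ and marginal velocity $\delta J_\tau[g]/(1+\delta I_\tau[g])$. Its continuity equation reads $\partial_\tau I_\tau[g]\,\pi=-\operatorname{div}(J_\tau[g]\pi)$. Define

$$\tilde v(\tau,\cdot)=\frac{\delta(J_\tau[g]+j)}{1+\delta I_\tau[g]+\delta\tau(f-g)},\qquad v_\theta(\tau,x)=\frac{\dot\sigma}\sigma x+\sigma\tilde v(\tau,x/\sigma).$$

The field $\tilde v$ is bounded and $O(\delta)$-Lipschitz. Its denominator times $\pi$ solves the continuity equation for $\tilde v$ and runs from $\pi$ to $(1+\delta f)\pi$. By uniqueness for Lipschitz fields, and since $\sigma=1$ at both endpoints, $v_\theta$ generates the required law. It is $(1+O(\delta))$-Lipschitz.

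The computation of the marginal velocity also applies to each target $(1+\delta f_s)\pi$. At $x=\sigma y$, it gives uniformly

$$v_\theta-\bar w=\sigma\delta j(y)+O(\delta^2),\qquad w^s-\bar w=\sigma\delta J_\tau[f_s-g](y)+O(\delta^2).$$

All relative densities of $Y$ are $1+O(\delta)$, so both estimates follow. ∎

### C.2 Proof of Proposition 1

(a) If $q_{\bar\theta}$ is invariant, then $w^s$ does not depend on $s$. Conversely, for $0<\tau<1$, the law of $u_\tau$ given $s$ has a smooth positive density $p_\tau^s$. Differentiating this Gaussian convolution gives

$$\tau w_\tau^s(x)=x+(1-\tau)\nabla\log p_\tau^s(x).$$

If $\mathcal V=0$, then for some $\tau$ the density $p_\tau^s$ is the same for almost every $s$. Gaussian convolution is injective, so $\mathcal P_sq_{\bar\theta}$ is also the same for almost every $s\in[0,1]$. Continuity and the semigroup property give invariance.

(b) Let $\Phi$ rotate $(x_1,x_2)$ by one full turn per unit time. Choose a nonzero $b\in C_c^\infty(\mathbb R^3)$ that changes sign under a half turn, and set

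$$j=-n^{-1}b\sin(nx_3)\,\mathbf e_3,\qquad f=-\operatorname{div}(j\pi)/\pi=b\cos(nx_3)+O(1/n).$$

Then $g=0$ and $\|j\|_{L^2(\pi)}^2=O(n^{-2})$. The times $\tau$ with $\beta:=n\cos\vartheta\in[1,2]$ have measure at least $c/n$. At these times, the third component of $J_\tau[f](y)$ is

$$-\dot\vartheta\,\beta e^{-\beta^2/2}\,b(y\sin\vartheta)\sin(ny_3\sin\vartheta)+O(1/n).$$

By the Riemann–Lebesgue lemma, its $L^2(\pi)$ norm is bounded below for large $n$. Rotation invariance gives $\|J_\tau[f_s]\|=\|J_\tau[f]\|$. Lemma 1 now yields $\liminf_{\delta\to0}\mathcal V/\mathcal E\ge c'n$, and $n$ is arbitrary. ∎

### C.3 Proof of Theorem 3(a)

Fix $C_1>\sqrt C$.

**Part 1: A linear saddle.** In this part, norms and integrals use Lebesgue measure on $\mathbb R^2$. For $\lambda>0$, define the unitary group $U_sb(x,y)=b(e^{-\lambda s}x,e^{\lambda s}y)$. If $f=\partial_xb$, then $U_sf=e^{\lambda s}\partial_xU_sb$. Therefore

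$$f-\int_0^1U_sf\,ds=\partial_xr,\qquad r=r[b]:=b-\int_0^1e^{\lambda s}U_sb\,ds.$$

Take $\lambda=\gamma$. Choose a nonzero smooth $b_0\ge0$ supported so close to $(1,1)$ that $\langle U_sb_0,b_0\rangle=0$ for $|s|\ge1/\omega$. The functions $b_N=\int_0^Ne^{-i\omega s}U_sb_0\,ds$ satisfy

$$\|b_N\|^2=\int_{-N}^N(N-|s|)\cos(\omega s)\langle U_sb_0,b_0\rangle\,ds\longrightarrow\infty.$$

They also satisfy $\|U_sb_N-e^{i\omega s}b_N\|\le2\|b_0\|$ for $0\le s\le1$. Since $\int_0^1e^{zs}ds=1$, the norms $\|r[b_N]\|$ stay bounded. For large $N$, the real or the imaginary part of $b_N$ is therefore a function $b\in C_c^\infty$ with

$$\|b-e^{\gamma t}U_tb\|\ge(e^{\gamma t}-1)\|b\|>C_1\|r\|.$$

The space $\partial_xC_c^\infty$ is dense in $L^2$, so some $\varphi\in C_c^\infty$ satisfies

$$|\langle\partial_x\varphi,\,b-e^{\gamma t}U_tb\rangle|>C_1\|r\|\,\|\partial_x\varphi\|.$$

Replace $b$ by $b(nx,y)$ and $\varphi$ by $\varphi(nx,y)/n$. This substitution commutes with $U_s$, divides both sides by $n$, and sends $\|\partial_y\varphi\|/\|\partial_x\varphi\|$ to zero. For large $n$, integration by parts gives

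$$\Big|\int\varphi\,(f-U_tf)\Big|>C_1\|r\|\,\|\nabla\varphi\|.\tag{21}$$

If $\kappa>\gamma$, keep $\lambda=\gamma$. If $\kappa=\gamma$, decrease $\lambda$ slightly, which preserves Eq. (21) by continuity. In both cases $\lambda<\kappa$.

**Part 2: A flow preserving the Gaussian.** Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put

$$\psi=\lambda xy\,\chi\big(\eta\log|(x,y)|\big),\qquad F=(\partial_y\psi,-\partial_x\psi).$$

The field $F$ is smooth, compactly supported and divergence-free, and it equals $(\lambda x,-\lambda y)$ near the origin. For small $\eta>0$ we have $\operatorname{Lip}F\le\lambda+O(\eta)<\kappa$.

The map $\Gamma(x,y)=\big(\int_0^xe^{-a^2/2}da,\int_0^ye^{-a^2/2}da\big)$ sends $\pi$ to a constant multiple of Lebesgue measure on a square, and $D\Gamma(0)=I$. For small $\rho$, the field

$$\tilde F=(D\Gamma)^{-1}\,\rho F(\Gamma/\rho)$$

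is thus smooth and compactly supported, and its flow preserves $\pi$. As $\rho\to0$, its Lipschitz constant tends to that of $F$. Fix $\rho$ with $\operatorname{Lip}\tilde F\le\kappa$. This is the physical field, and it depends only on $\lambda$ and $\kappa$. Near the origin, $\Gamma$ conjugates its flow to the saddle.

**Part 3: Transferring the example.** Replace $f,r,\varphi$ by $f(\cdot/h)$, $h\,r(\cdot/h)$ and $\varphi(\cdot/h)$. Both sides of Eq. (21) are multiplied by $h^2$. For small $h$, all trajectories from the support of $f$ stay in the linear region up to time $\max(1,t)$.

Pull back $f$, $\varphi$ and the vector field $(-r,0)$ by $\Gamma$, and call the resulting vector field $j$. The hypotheses of Lemma 1 then hold. Since $D\Gamma\to I$ on the supports as $h\to0$, for small $h$ we have

$$\Big|\int\varphi\,(f-f_t)\,d\pi\Big|>C_1\|j\|_{L^2(\pi)}\|\nabla\varphi\|_{L^2(\pi)}.$$

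Apply Eq. (18) to $(1+\delta f)\pi$ and $(1+\delta f_t)\pi$, with $a=1+\delta\|f\|_\infty$ and test function $\varphi$. It gives $\liminf_{\delta\to0}R_t(q_\theta)/\delta>C_1\|j\|_{L^2(\pi)}$. By Lemma 1, $R_t(q_\theta)^2>C\,\mathcal E(\theta;\theta)$ for small $\delta$. ∎

### C.4 Proof of Theorem 3(b)

If $2\kappa<\gamma$, take $\dot x=-x$ and $q=\delta_\varepsilon$, for which $R_t(q)=(1-e^{-t})\varepsilon$. Now assume $2\kappa\ge\gamma$. Constants below depend only on $\kappa$ and $t$.

**Part 1: The renewal rate is attained.** Eqs. (8) and (9) give, uniformly for $x\in(0,1)$,

$$e^{\gamma n}(h_n^0-h_n^t)(n+x)=2\operatorname{Re}\Big[e^{-i\omega n}(1-e^{zt})\frac{e^{z(1-x)}-1}z\Big]+o(1).$$

Replace $e^{-i\omega n}$ by any complex number of modulus one. The main term is never identically zero in $x$, because $|e^{zt}|>1$ and $\omega\ne0$. By compactness of the circle, the $L^1$ norm of its primitive from $0$ is bounded below. On the line, $W_1$ is the $L^1$ distance between distribution functions. Hence, for some $n_0\ge t+1$,

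$$W_1(H_n^0,H_n^t)\ge c_1e^{-\gamma n}\qquad(n\ge n_0).\tag{22}$$

**Part 2: A state that records the renewal times.** For an integer $N$, let $V_s$ be the right shift on $L^2(0,N)$, and put $\Phi^s=e^{\kappa s}V_s$. Let $b=\beta^{-1/2}\mathbf 1_{[0,\beta]}$, where $1/\beta\ge2$ is an integer and $14\beta\le c_1e^{-\gamma N}$. Let $q$ be the law of

$$X=\sum_{k\ge0}\Phi^{S_k}b.$$

We have $X=b+\Phi^{s_1}X'$, where $X'\sim q$ is independent of $s_1$. Therefore $W_2(q,Aq)\le\|b\|=1$.

The number of points $S_k$ in a unit interval has $L^2$ norm at most $\sum_l(l!)^{-1/2}<4$. Every continuous curve $a$ thus satisfies

$$\Big(\mathbb E\Big\|\sum_ka(S_k)\Big\|^2\Big)^{1/2}\le4\sum_{i\ge0}\sup_{[i,i+1]}\|a\|.\tag{23}$$

In particular, $(\mathbb E\|X\|^2)^{1/2}\le C_0e^{\kappa N}$.

Take any coupling $(X,Y)$ of $q$ and $\mathcal P_tq$. By disintegration, we may write $Y=\sum_k\Phi^{t+S_k'}b$ for a second renewal sequence on the same probability space. For $n_0\le n\le N-2$, let $B,B'\in(n,n+1]$ be the first points of $(S_k)$ and $(t+S_k')$ beyond $n$.

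Suppose that $|B-B'|>\beta$ and that neither sequence meets $(n-\beta,n]$. On the interval of length $\beta$ starting at $\min(B,B')$, one of $X,Y$ vanishes and the other is at least $e^{\kappa n}\beta^{-1/2}$. Hence $\|X-Y\|\ge e^{\kappa n}$. Since $|B-B'|\le1$ and $m\le e$, Eq. (22) gives

$$\mathbb P\big(\|X-Y\|\ge e^{\kappa n}\big)\ge W_1(H_n^0,H_n^t)-\beta-2e\beta\ge\tfrac12c_1e^{-\gamma n}.$$

Every $r\ge0$ satisfies $r^2\ge(1-e^{-2\kappa})\sum_ne^{2\kappa n}\mathbf 1\{r\ge e^{\kappa n}\}$. The coupling was arbitrary, so

$$R_t(q)^2\ge c_2\sum_{n=n_0}^{N-2}e^{(2\kappa-\gamma)n}.\tag{24}$$

**Part 3: Finite dimension and scaling.** Let $\ell\ge2(\kappa+1)$ be a multiple of $1/\beta$. On the finite-dimensional space of step functions of mesh $1/\ell$, consider the generator $\kappa I+\ell(V_{1/\ell}-I)$. Its flow is

$$\Phi_\ell^s=e^{\kappa s}\,\mathbb E\,V_{\Pi/\ell},\qquad\Pi\sim\operatorname{Poisson}(\ell s),$$

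so $\|\Phi_\ell^s\|\le e^{\kappa s}$. As $\ell\to\infty$, we have $\Phi_\ell^sb\to\Phi^sb$ locally uniformly in $s$. A Chernoff bound gives

$$\|\Phi_\ell^sb\|\le e^{\kappa s}\,\mathbb P(\Pi\le\ell N)\le e^{2(\kappa+1)N-s}.$$

By Eq. (23) and dominated convergence, $X_\ell=\sum_k\Phi_\ell^{S_k}b$ and $\Phi_\ell^tX_\ell$ converge in mean square to $X$ and $\Phi^tX$. For large $\ell$, the law of $X_\ell$ therefore satisfies the moment bound with $2C_0$ and Eq. (24) with $c_2/2$. The bound $W_2(q,Aq)\le1$ holds for it by the same recursion as before.

Multiply the state by $\varepsilon$, and choose $N$ to be the largest integer with $2C_0\varepsilon e^{\kappa N}\le M$. For small $\varepsilon/M$, Eq. (24) gives $R_t^2\ge c\,\varepsilon^2\log(M/\varepsilon)$ when $2\kappa=\gamma$, and $R_t^2\ge cM^2(\varepsilon/M)^{\gamma/\kappa}$ when $2\kappa>\gamma$. ∎
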